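\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem*{rem}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{s_{\mathrm d}}
\newcommand{\sB}{s_{\mathrm B}}

\begin{document}

\title{When is Bayesian shrinkage scalable? A threshold for the two-step Gibbs sampler in high-dimensional regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuous shrinkage priors are widely believed to make posterior simulation easier than spike-and-slab priors do. Yet in simulations, the two-step Gibbs sampler of Rajaratnam, Sparks, Khare and Zhang seems insensitive to dimension under both. We analyze this sampler for all normal scale mixture priors at once. The design is Gaussian with $p/n\to\alpha$, the error variance is unknown, and the data follow the model. We give a one-dimensional criterion under which the stationary autocovariances of the coefficients decay in a number of iterations that does not grow with the dimension. No moment, smoothness or convexity condition is needed. The criterion holds for every $\alpha$ and every signal strength if the prior is self-decomposable or log-concave. This covers the horseshoe, Dirichlet--Laplace, normal-gamma, Student's~$t$, lasso and elastic net priors. For spike-and-slab priors the criterion is sharp, apart from a null set of values of~$\alpha$, and it fails on an interval when the slab is wide. There the autocovariance stays near an explicit positive value for exponentially many iterations. The lag-one autocorrelation of $\log\sigma^2$ is bounded away from one in both phases, so it does not detect this failure.
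\end{abstract}

\section{Introduction}

When covariates outnumber observations, shrinkage priors supply both regularized estimates and credible intervals. Most of the priors in use are scale mixtures of normals. They include the spike-and-slab prior \cite{GM}, the Bayesian lasso \cite{PC}, and the horseshoe, normal-gamma and Dirichlet--Laplace priors \cite{CPS,GB,BPPD}. The continuous priors are often recommended on the grounds that their posteriors are easier to explore by Gibbs sampling.

Rajaratnam, Sparks, Khare and Zhang \cite{RSKZ} introduced a two-step Gibbs sampler for the whole class, in which the coefficients $\beta$ and the error variance $\sigma^2$ are drawn jointly. In their experiments the autocorrelation of $\sigma^2$ stayed away from one for all $n$ and $p$, under both lasso and spike-and-slab priors, and it even fell as $p/n$ grew. Their theory covers only the lasso, with a rate bound that approaches one exponentially fast in the dimension. They left the other priors open, expecting each to require its own analysis.

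Geometric ergodicity in fixed dimension is known for samplers under several of these priors \cite{KH,PK,BBJJ}. For the lasso, whose posterior is log-concave after a change of variables, there are mixing time bounds that grow polynomially in $n$ and $p$ \cite{LZ,CQ}. Spike-and-slab posteriors can be sampled by other algorithms when the sample is large enough relative to the dimension or the sparsity \cite{MW,KSTZ}. The closest work to ours is that of Fan et al.~\cite{FKLLS}, who prove dimension-free convergence of Langevin dynamics when $p$ is proportional to~$n$. They assume a smooth prior with Gaussian tails and a log-Sobolev inequality for the posterior, which is available under log-concavity, high noise or a large sample. These results do not reach the horseshoe or Student's~$t$ prior with $p>n$, and they do not say where scalability ends.

In this paper we treat every mixing distribution by one argument, for Gaussian designs with $p/n\to\alpha$ and data drawn from the model. The answer depends on two solutions $\sd\le\sB$ of a scalar fixed point equation. If $\sd=\sB$, the stationary two-step chain decorrelates any fixed set of coefficients in a bounded number of iterations (Theorem~\ref{thm:fast}). If $\sd<\sB$ and the prior is a finite mixture, then outside borderline cases the chain is trapped for an exponentially long time, and we find the exact level at which its autocovariance stalls (Theorem~\ref{thm:slow}). Every continuous prior worked out in \cite{RSKZ} is always in the first case, as is the horseshoe. The spike-and-slab prior is not (Theorem~\ref{thm:priors}). We also bound the autocorrelation of $\log\sigma^2$ in a way that accounts for its decline with $p/n$ and holds in both cases (Proposition~\ref{prop:sigma}).

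The fixed point equation is the replica-symmetric equation of the linear model, which is known to determine the Bayes risk \cite{BKMMZ,RP}. Bounding that risk by its extreme solutions goes back to \cite{MT}. In statistical physics, the appearance of a spurious low-error solution is predicted to mark a dynamical transition \cite{ZK}. There are rigorous results in this direction for sparse graphs \cite{MS} and spherical spin glasses \cite{DS,EMS}. Our main tool is a version of the cavity method, that is, of deleting a few rows or columns of the design. We apply it to nearly invariant functions of the Markov chain, which avoids any functional inequality. The trapping result combines a penalty from \cite{Grib} with approximate message passing and Gordon's inequality, tools that were used for a related landscape in \cite{CFLM}.

Section~\ref{sec:model} gives the model and the fixed point equation, and Section~\ref{sec:alg} describes the sampler. The general theorems are in Section~\ref{sec:theory}, and Section~\ref{sec:priors} applies them to particular priors. The lemmas are proved in the Supplementary Material.

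\section{Bayesian shrinkage in proportional dimensions}\label{sec:model}

Let $H$ be any probability distribution on $(0,\infty)$, and write $D_\tau=\mathrm{Diag}(\tau_1,\dots,\tau_p)$. The model is
\begin{equation}\label{model}
Y\mid\beta,\sigma^2\sim \mathrm N_n(X\beta,\sigma^2I),\quad
\beta\mid\sigma^2,\tau\sim \mathrm N_p(0,\sigma^2D_\tau),\quad
\tau_j\overset{\text{iid}}{\sim}H,\quad \pi(\sigma^2)\propto1/\sigma^2 .
\end{equation}
A flat prior on an intercept leads, after centering and rotation, to the same model with $n-1$ rows. We assume throughout that $H$ is fixed and that
\begin{equation}\label{regime}
N\to\infty,\qquad n/N\to1,\qquad p/N\to\alpha\in(0,\infty),\qquad X_{ij}\overset{\text{iid}}{\sim}\mathrm N(0,1/N).
\end{equation}
One may take $N=n$; the separate index lets us delete rows in the proofs. If the columns are scaled to have squared norm about $n$, as in \cite{RSKZ}, the same model has prior variances $\tau_j/n$. The response is generated from \eqref{model} at a fixed value of $\sigma$, which is unknown to the sampler. By scale equivariance we take this value to be~$1$.

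\subsection{Continuous shrinkage priors}

Let $G_a$ and $G_a'$ denote independent gamma variables with shape $a$. Up to a fixed global scale, the usual priors have the following mixing variables.
\begin{center}
\begin{tabular}{ll@{\qquad}ll}
\toprule
Prior&$\tau_j$&Prior&$\tau_j$\\\midrule
Lasso&$G_1$&Horseshoe&$G_{1/2}/G'_{1/2}$\\
Normal-gamma&$G_a$&Dirichlet--Laplace&$G_1(G_a')^2$\\
Student's $t_\nu$&$1/G_{\nu/2}$&Generalized double Pareto&$G_1/(G_a')^2$\\
\bottomrule
\end{tabular}
\end{center}
The Dirichlet--Laplace prior fits \eqref{model} because its Dirichlet weights, multiplied by its global gamma variable, are independent gamma variables. The elastic net prior, with density proportional to $\exp(-\lambda_1|x|-\lambda_2x^2)$, is a log-concave scale mixture.

\subsection{Spike-and-slab prior}

Here $H=(1-w)\delta_\zeta+w\delta_{\kappa\zeta}$, with slab probability $w\in(0,1)$, spike variance $\zeta>0$ and variance ratio $\kappa>1$.

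\subsection{A scalar fixed point equation}

Let $B\mid\tau\sim\mathrm N(0,\tau)$ with $\tau\sim H$, and let $R_s=B+\sqrt sZ$, where $Z$ is an independent standard normal variable. Define
\[
\eta_s(r)=E(B\mid R_s=r),\qquad m(s)=E\Var(B\mid R_s).
\]
These are finite for every $H$. It is standard \cite{GWSV} that $m$ is smooth and that
\begin{equation}\label{scalar}
\eta_s'(r)=\Var(B\mid R_s=r)/s>0,\qquad m'(s)=E\,\eta_s'(R_s)^2 .
\end{equation}
The estimator $R_s1(|R_s|>L\sqrt s)$ gives $\limsup_{s\to\infty}m(s)/s\le E\,Z^21(|Z|>L)$ for every $L$, so $m(s)/s\to0$. Put
\[
T(s)=1+\alpha m(s),\qquad \Phi(s)=\int_1^s\frac{t-T(t)}{t^2}\,dt .
\]
Then $\Phi$ attains its minimum, and its minimizers are fixed points of $T$. We write
\[
\sd=\text{the smallest fixed point of }T,\qquad \sB=\text{the largest global minimizer of }\Phi .
\]
Thus $1<\sd\le\sB$, and the iterates $1,T(1),T(T(1)),\dots$ increase to $\sd$.

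We will use the following result of Barbier et al.\ \cite[Theorem~2 and equations (8)--(9)]{BKMMZ}; see also \cite{RP,CM}.

\medskip\noindent
\textbf{Replica formula.} \emph{Let $H$ have bounded support, $n/N\to\delta>0$ and $p/N\to\alpha$. Let $W=X\theta+\eps$, where the entries of $X$, $\theta$ and $\eps$ are independent and distributed as $\mathrm N(0,1/N)$, $B$ and $Z$, respectively. If the function
\begin{equation}\label{replica}
s\mapsto\int_1^s\{\delta t-1-\alpha m(t)\}\,t^{-2}\,dt
\end{equation}
has a unique minimizer $s$, then $E\|\theta-E(\theta\mid X,W)\|^2/p\to m(s)$.}

\section{The two-step algorithm}\label{sec:alg}

Let $A_\tau=X^\top X+D_\tau^{-1}$. One iteration of the sampler of \cite{RSKZ} draws $\tau$ from $\pi(\tau\mid\beta,\sigma^2)$, and then draws
\begin{align*}
\sigma^2\mid\tau,Y&\sim\mathrm{InverseGamma}\{n/2,\;Y^\top(I-XA_\tau^{-1}X^\top)Y/2\},\\
\beta\mid\sigma^2,\tau,Y&\sim\mathrm N_p(A_\tau^{-1}X^\top Y,\;\sigma^2A_\tau^{-1}).
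\end{align*}
We write $(\beta^k,\sigma_k^2)$, $k\in\mathbb Z$, for the stationary chain. As for any two-block Gibbs sampler, its Markov operator is a positive self-adjoint contraction \cite{LWK}. Autocovariances are therefore nonnegative and nonincreasing in the lag.

It is convenient to use the variables
\[
\theta=\beta/\sigma,\qquad W=Y/\sigma,\qquad \eps=W-X\theta,\qquad U=Y/\|Y\|=W/\|W\|.
\]
Under the \emph{reference law}, $X$, $\eps\sim\mathrm N_n(0,I)$ and the pairs $(\theta_j,\tau_j)\sim(B,\tau)$ are independent, and $W=X\theta+\eps$. The posterior of $(\theta,\tau,r)$, where $r=\|W\|$, is proportional to
\[
r^{n-1}\exp(-\|rU-X\theta\|^2/2)\,dr\,\pi(d\theta,d\tau).
\]
By polar coordinates, this is the reference law conditioned on $(X,U)$. Hence, after averaging over the data, a posterior draw of $(X,W,\theta,\tau)$ has exactly the reference law.

In these variables the two-step chain resamples the reference law given $(X,W,\theta)$ and then given $(X,U,\tau)$. The proofs also use the \emph{fixed-variance chain}, which resamples given $(X,W,\theta)$ and then given $(X,W,\tau)$. For the two-step chain, reversibility gives
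\begin{equation}\label{autocov}
E\Cov\{g(\theta^0),g(\theta^{2k})\mid X,Y\}
=E\Var\{g(\theta^0)\mid X,U\}-E\Var\{g(\theta^0)\mid X,W^{k},\theta^{k}\},
\end{equation}
and the last term is unchanged if $k$ is replaced by $-k$.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Dimension-free decay}

The subscript $1{:}M$ denotes the first $M$ coordinates. By symmetry, any other $M$ coordinates would do.

\begin{thm}\label{thm:fast}
Let $H$ be any distribution on $(0,\infty)$, and suppose that $\sd=\sB$. Then for every $M$ and every bounded, almost everywhere continuous $g:\R^M\to\R$,
\[
\lim_{k\to\infty}\limsup_{N\to\infty}\;E\Cov\{g(\beta^0_{1:M}),\,g(\beta^k_{1:M})\mid X,Y\}=0 .
\]
\end{thm}

Two lemmas are needed. The first shows that the risk in the replica formula can be attained with no moment condition and without knowing the scale.

\begin{lem}\label{lem:static}
For every $H$ there are randomized statistics $\hat\beta(X,y)\in\R^p$ and $\hat S(X,y)$ with the following properties. For $c>0$, we have $\hat\beta(X,cy)=c\hat\beta(X,y)$ and $\hat S(X,cy)=c^2\hat S(X,y)$. At $y=W$ under the reference law, the pairs $(\hat\beta_j,\theta_j)$ are exchangeable, and $\Delta=1+\|\hat\beta-\theta\|^2/N$ satisfies
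\[
\limsup_{N\to\infty} E\min(\Delta,L)\le\sB\ \text{ for every }L,\qquad \hat S/\Delta\to1\ \text{ in probability}.
\]
\end{lem}

The second lemma is the main step. It limits what the distant past of the chain can reveal about its present state. For either stationary chain, call a sequence $\Psi=\Psi_N$ \emph{remote} if, for some $k_N\to\infty$, it is a function of $X$, of $(W^l,\theta^l)_{l\le-k_N}$, and of independent randomization. The sequence $k_N$ may grow arbitrarily slowly. When $M$ coordinates are considered, $B$, $Z$ and $R_s$ denote vectors of $M$ independent copies.

\begin{lem}\label{lem:remote}
Let $H$ be arbitrary, and let $\Psi$ be remote for either chain.
\begin{enumerate}
\item[(i)] If $\Psi$ takes values in a fixed compact metric space, then every subsequential limit in law of $(\theta^0_{1:M},\Psi)$ can be realized as $(B,\Psi_\infty)$, with $\Psi_\infty$ conditionally independent of $B$ given $R_{\sd}$.
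\item[(ii)] If $\Psi$ takes values in $\R^p$, then $\|\theta^0-\Psi\|^2/N\ge\sd-1-o_P(1)$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Write $s=\sd=\sB$. The estimator $\hat\beta(X,W)$ is remote for the fixed-variance chain, so $\Delta\ge s-o_P(1)$. Together with Lemma~\ref{lem:static}, this gives $\Delta\to s$ and $\hat S\to s$ in probability. Put $\hat\sigma=(\hat S/s)^{1/2}$. Both $(X,Y)$ and $(X,Y/\sigma_0)$ are distributed as $(X,W)$, so
\[
\sigma_0=\hat\sigma(X,Y)/\hat\sigma(X,Y/\sigma_0)\to1\quad\text{in probability}.
\]
Since $\theta^0_{1:M}$ has a fixed absolutely continuous law, $g(\beta^0_{1:M})-g(\theta^0_{1:M})\to0$ in $L^2$. It is therefore enough to treat $g(\theta_{1:M})$. Let $V_g=E\Var\{g(B)\mid R_s\}$.

The statistic $\hat\theta=\hat\beta/\hat\sigma$ depends on the data only through $(X,U)$, so it is remote. Let $(B,\hat B)$ be a subsequential limit of $(\theta_{1:M},\hat\theta_{1:M})$, with $\hat B\in[-\infty,\infty]^M$, realized as in Lemma~\ref{lem:remote}(i). By exchangeability and Jensen's inequality,
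\[
E\min\{(\hat\beta_j-\theta_j)^2,L\}\le E\min\{N(\Delta-1)/p,L\}\le m(s)+o(1).
\]
Hence $E(\hat B_j-B_j)^2\le m(s)$. Conditional independence then forces $\hat B_j=\eta_s(R_{s,j})$ almost surely. As $\eta_s$ is injective, $\hat B$ determines $R_s$. Approximating $E\{g(B)\mid R_s\}$ in $L^2$ by continuous functions of $\hat B$, we obtain
\[
\limsup_{N\to\infty} E\Var\{g(\theta^0_{1:M})\mid X,U\}\le V_g .
\]

Now let $k_N\to\infty$. Lemma~\ref{lem:remote}(i), applied to $\Psi=E\{g(\theta^0_{1:M})\mid X,W^{-k_N},\theta^{-k_N}\}$, gives
\[
\liminf_{N\to\infty} E\{g(\theta^0_{1:M})-\Psi\}^2\ge V_g .
\]
By \eqref{autocov}, the expected autocovariance at lag $2k_N$ tends to zero. This holds for every sequence $k_N\to\infty$, and autocovariances are nonincreasing, so the theorem follows.
\end{proof}

To see the practical meaning, write $c_N(k)$ for the expectation in Theorem~\ref{thm:fast}. Start the chain from any law whose density relative to the posterior is at most $D$. The average of $g$ over the first $k$ states then has mean squared error at most $2Dk^{-1}\sum_{l<k}c_N(l)$. So posterior probabilities of intervals, from which credible intervals are formed, are estimated to any given accuracy by a run whose length does not grow with $n$ and $p$.

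\begin{rem}
Theorem~\ref{thm:fast} concerns fixed sets of coefficients and a stationary or warm start. It gives no explicit rate, and it does not bound the spectral gap or the burn-in from an arbitrary point. It also relies on the random design and on a correctly specified prior.
\end{rem}

\subsection{Exponentially long trapping}

\begin{thm}\label{thm:slow}
Let $H$ have finite support. Suppose that $\sd<\sB$, that $T'(\sd)<1$, and that $\Phi$ has only one global minimizer. For every $\gamma>0$ there is $c>0$ such that, for all large $N$ and all $0\le k\le e^{cN}$,
\[
E\Cov(\beta_1^0,\beta_1^k\mid X,Y)\ge m(\sB)-m(\sd)-\gamma .
\]
If $k_N\to\infty$ and $\log k_N=o(N)$, then $E\Cov(\beta_1^0,\beta_1^{k_N}\mid X,Y)\to m(\sB)-m(\sd)>0$.
\end{thm}

The proof rests on a converse to Lemma~\ref{lem:remote}(ii): the starting point can be estimated from the state of the chain at an exponentially later time.

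\begin{lem}\label{lem:trap}
Let $H$ have finite support, and suppose that $T'(\sd)<1$. For every $\gamma>0$ there are $c>0$ and maps $x_N$ such that, with probability tending to one, the two-step chain satisfies
\[
\|x_N(X,W^k,\theta^k)-\theta^0\|^2/p\le m(\sd)+\gamma\qquad\text{for all }0\le k\le e^{cN}.
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Under the reference law,
\begin{equation}\label{norm}
\|W\|^2=(1+\|\theta\|^2/N)\,\chi^2_n ,
\end{equation}
with independent factors. Hence $\sigma_0=\|Y\|/\|W^0\|\to1$ in every $L^q$, $q<\infty$, and we may replace $\beta_1$ by $\theta_1$. For large $C$, the ball of radius $C\sqrt N$ contains $\theta$ outside an event of exponentially small probability. We project all estimators onto this ball, which makes their normalized squared errors uniformly integrable.

The replica formula gives $E\Var(\theta_1\mid X,U)\ge E\Var(\theta_1\mid X,W)\to m(\sB)$. Conversely, put $r_N=\{N(1+\alpha EB^2)\}^{1/2}$, so that $r_N/\|W\|\to1$ in probability. By Lemma~\ref{lem:static}, the estimator $\hat\beta(X,r_NU)=(r_N/\|W\|)\hat\beta(X,W)$ has, after projection, risk at most $m(\sB)+o(1)$ per coordinate. So for $g(\theta)=\theta_1$, the first term on the right of \eqref{autocov} tends to $m(\sB)$.

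By Lemma~\ref{lem:trap}, the second term is at most $m(\sd)+\gamma+o(1)$, uniformly in $k\le e^{cN}$. By Lemma~\ref{lem:remote}(ii), it is at least $m(\sd)-o(1)$ when $k=k_N\to\infty$. Since $\gamma$ is arbitrary, this proves both claims for even lags. Monotonicity gives the odd lags.
\end{proof}

\subsection{The $\sigma^2$ chain}

The experiments in \cite{RSKZ} use the lag-one autocorrelation of the error variance as a proxy for the convergence rate. On the logarithmic scale it obeys the same bound in both phases.

\begin{prop}\label{prop:sigma}
Suppose that $EB^4<\infty$, and put $d=\alpha\Var(B^2)/(1+\alpha EB^2)^2$. Then
\[
\limsup_{N\to\infty}\frac{E\Cov(\log\sigma_0^2,\log\sigma_1^2\mid X,Y)}{E\Var(\log\sigma_0^2\mid X,Y)}\le\frac{d}{2+d}.
\]
\end{prop}

\begin{proof}
The denominator exceeds the numerator by $E\Var(\log\sigma^2\mid\tau,X,Y)=\Var(\log\chi_n^2)\sim2/N$. By \eqref{norm}, the denominator is at most
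\[
\Var(\log\|W\|^2)=\Var(\log\chi^2_n)+\Var\log(1+\|\theta\|^2/N).
\]
The last term is $\{d+o(1)\}/N$ by the delta method. The required uniform integrability holds because $\log(1+x)$ is Lipschitz on $[0,\infty)$.
\end{proof}

The bound is $O(1/\alpha)$ as $\alpha\to\infty$, in line with the improvement that \cite{RSKZ} observed for large $p/n$. However, it also applies in the setting of Theorem~\ref{thm:slow}. So this autocorrelation can stay away from one while the coefficients are trapped.

\section{Applications to Specific Priors}\label{sec:priors}

A random variable $B$ is \emph{self-decomposable} if, for every $c\in(0,1)$, it has the law of $cB+V$ for some $V$ independent of $B$.

\begin{thm}\label{thm:priors}
\begin{enumerate}
\item[(a)] If $B$ is self-decomposable or has a log-concave density, then $T$ has exactly one fixed point, so Theorem~\ref{thm:fast} applies. This covers the six priors tabulated in Section~\ref{sec:model} and the elastic net, for every $\alpha$, every global scale and all shape parameters.
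\item[(b)] If $H$ has finite support, then for almost every $\alpha$ exactly one of Theorems~\ref{thm:fast} and~\ref{thm:slow} applies.
\item[(c)] Fix $w$ and $\zeta$ in the spike-and-slab prior. For every sufficiently large $\kappa$, Theorem~\ref{thm:slow} applies for almost every $\alpha$ in some nonempty open subinterval of $(1,\infty)$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) It suffices to show that $m(s)/s$ is nonincreasing, for then $T(s)/s$ is strictly decreasing. The ratio $m(s)/s$ is the Bayes risk for estimating $Z$ from $B/\sqrt s+Z$. If $B$ is self-decomposable and $s<s'$, the observation at $s$ can be produced from the observation at $s'$ by adding independent noise. Hence $m(s)/s\ge m(s')/s'$. If $B$ is log-concave (a case also studied in \cite{CM}), the Brascamp--Lieb inequality gives $\eta_s'\le1$. Then \eqref{scalar} gives $m'(s)\le m(s)/s$.

Any positive multiple of a product of independent powers $G_a^{\,q}$ with $|q|\ge1$ is a generalized gamma convolution, and is therefore self-decomposable \cite[Chapters 3 and 5]{Bond}. Each $\tau_j$ in the table has this form. A decomposition $\tau\overset d=c^2\tau+V$ necessarily has $V\ge0$, and it gives $B\overset d=cB+\sqrt VZ$.

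(b) Let $a(s)=(s-1)/m(s)$. The fixed points solve $a(s)=\alpha$, and $\sd$ is the first point at which $a$ reaches $\alpha$. Thus $a'(\sd)=\{1-T'(\sd)\}/m(\sd)\ge0$. By Sard's theorem, the inequality is strict for almost every $\alpha$. Next, $\min\Phi$ is concave in $\alpha$, and each minimizer $s$ provides the supergradient $-\int_1^sm(t)t^{-2}dt$. So the minimizer is unique for all but countably many $\alpha$.

(c) Put $(t_0,t_1)=(\zeta,\kappa\zeta)$ and $(w_0,w_1)=(1-w,w)$. Let $f_i$ be $w_i$ times the $\mathrm N(0,t_i+s)$ density. Conditioning on the mixture component gives
\[
m(s)=\sum_{i=0}^1\frac{w_it_is}{t_i+s}+\Big(\frac{t_1}{t_1+s}-\frac{t_0}{t_0+s}\Big)^2\int r^2\frac{f_0(r)f_1(r)}{f_0(r)+f_1(r)}\,dr .
\]
Let $\kappa\to\infty$. At a fixed point $s_1>1$ of the real line, the integral tends to zero by dominated convergence. So $\liminf a(s_1)\ge(s_1-1)/(ws_1+\zeta)$, which is close to $1/w$ when $s_1$ is large. At $s_2=x\kappa\zeta$ with $x\in(0,1)$, keep only the part of the integral over $|r|\le\sqrt{s_2}$. This gives
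\[
\liminf m(s_2)/s_2\ge w/(1+x)+c_w\sqrt x
\]
for some $c_w>0$ depending only on $w$. The right side exceeds $w$ for small $x$. Hence, for large $\kappa$, there are $s_1<s_2$ with $a(s_1)>\max\{a(s_2),1\}$.

Let $\alpha_0>1$ be the maximum of $a$ on $[1,s_2]$, first attained at $s_0$. As $\alpha\uparrow\alpha_0$ we have $\sd\uparrow s_0$, and
\[
\Phi(s_2)-\Phi(\sd)\to\int_{s_0}^{s_2}m(t)\{a(t)-\alpha_0\}t^{-2}\,dt<0 .
\]
So $\sd<\sB$ for all $\alpha$ slightly below $\alpha_0$, and (b) completes the proof.
\end{proof}

In this regime, then, the computational advantage of the standard continuous shrinkage priors is real. Their mixing variables are self-decomposable, and this rules out the second fixed point that traps the spike-and-slab sampler.

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

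\section*{Supplementary Material}

This supplement proves Lemmas~\ref{lem:static}, \ref{lem:remote} and~\ref{lem:trap}, in that order.

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:static}]
We guess the scale and the set of large $\tau_j$, and then choose among the guesses by validation.

\emph{Step 1: truncation.} Fix $h\in(0,1/8)$. Choose $q\in(0,h)$ with $2\alpha q<h$, so small that for large $N$ at most $e^{h^3N/16}$ sets $S\subset\{1,\dots,p\}$ have $|S|\le2qp$. Choose $t$ with $H((t,\infty))\le q$. Let $H_h$ be $H$ conditioned on $(0,t]$, let $m_h$ be the corresponding version of $m$, and put $\alpha_h=\alpha H((0,t])$.

Choose $\delta_h\in(1-3h,1-2h)$ so that the function \eqref{replica} for $(H_h,\alpha_h,\delta_h)$ has a unique minimizer $s_h$. This is possible because its minimum is concave in $\delta$, and each minimizer $s$ provides the supergradient $\log s$.

Revealing whether $\tau\le t$ cannot increase the Bayes risk, so $\alpha_hm_h\le\alpha m$. Fatou's lemma gives $\liminf_{h\to0}m_h\ge m$. Hence the functions \eqref{replica} converge to $\Phi$ locally uniformly as $h\to0$. The $s_h$ stay in a compact set, because $1\le\delta_hs_h\le T(s_h)$. It follows that
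\begin{equation}\label{sh}
\limsup_{h\to0}s_h\le\sB .
\end{equation}

\emph{Step 2: candidates.} Set aside $n_0=\lfloor hN\rfloor$ rows. In this step $X$, $y$ and $\eps$ refer to the other $n_1=n-n_0$ rows. For $|S|\le2qp$, let $Q_S$ be a function of $X_S$ that has $\lfloor\delta_hN\rfloor$ orthonormal rows and satisfies $Q_SX_S=0$. Define $b_S(y)\in\R^p$ as follows. On $S^c$, it is the posterior mean in the regression of $Q_Sy$ on $Q_SX_{S^c}$, with unit error variance and mixing law $H_h$. On $S$, it is the least squares fit of the remaining residual on $X_S$.

The set $S_*=\{j:\tau_j>t\}$ has at most $2qp$ elements with probability tending to one. Take $S=S_*$ and $y=W$, and condition on $S_*$. Let $e$ be the squared error on $S^c$, divided by $N$. It is independent of $X_S$. By the replica formula, its mean tends to $\alpha_hm_h(s_h)\le s_h-1$.

Given $X_S$, the projections of $X_{S^c}$ and $\eps$ on the column space of $X_S$ are independent of $(\theta,Q_SX_{S^c},Q_S\eps)$. So the squared error on $S$, divided by $N$, has mean
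\[
E(1+e)\,\frac{E\operatorname{tr}(X_S^\top X_S)^{-1}}{N}=E(1+e)\,\frac{|S|}{n_1-|S|-1}\le2hE(1+e).
\]
Therefore $\limsup_NE\min\{1+\|b_{S_*}(W)-\theta\|^2/N,L\}\le(1+2h)s_h$ for every $L$.

Let $\xi$ be uniform on $(0,1)$. The candidates are the vectors $c\,b_S(y/c)$ with
\[
|S|\le2qp,\qquad N\log c\in\mathbb Z+\xi,\qquad N^{-1}\le c/\|Q_Sy\|\le1 .
\]
There are at most $N^2e^{h^3N/16}$ of them. Since $\|Q_{S_*}W\|^2/N$ converges to a positive constant, the pair $S=S_*$, $c=e^{\xi/N}$ qualifies with probability tending to one. Given $(X,\tau,\xi)$, dividing the centered Gaussian vector $(\theta,\eps)$ by $e^{\xi/N}$ changes its law by $O(N^{-1/2})$ in total variation. This candidate therefore obeys the same error bound as $b_{S_*}(W)$.

\emph{Step 3: validation.} Let $\hat\beta$ be the candidate with the smallest mean squared residual on the $n_0$ rows set aside, and let $\hat S$ be that smallest value. For a given candidate $b$, the mean squared residual is distributed as $(1+\|b-\theta\|^2/N)\chi^2_{n_0}/n_0$. Moreover,
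\[
P(|\chi^2_{n_0}/n_0-1|>h)\le2e^{-n_0h^2/8}.
\]
A union bound over the candidates gives $P(|\hat S/\Delta-1|>h)\to0$ and
\[
\limsup_{N\to\infty}E\min(\Delta,L)\le\frac{(1+h)(1+2h)}{1-h}\,s_h .
\]
Now let $h=h_N\to0$ slowly, and use \eqref{sh}.

The law of the grid of values of $c$ is invariant under multiplication. We may therefore apply the procedure to $y/\|y\|$ and rescale the result. This leaves its law unchanged and makes it exactly equivariant. A preliminary random permutation of the columns gives exchangeability.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:remote}]
Let $\phi_v$ be the $\mathrm N_M(0,vI)$ density, with convolution by $\phi_0$ read as the identity. The set
\[
\mathcal A_v=\{c*\phi_v:\ 0\le c\le1\}
\]
is convex and weak$^*$ compact in $L^\infty(\R^M)$. Call a sequence $F=f_N(X,W,\theta)\in[0,1]$ \emph{slow} if there is a sequence $\tilde F=\tilde f_N(X,W,\tau)\in[0,1]$ with $E|F-\tilde F|\to0$ under the reference law. For $u\in\{\theta,\eps\}$, consider the following two statements.
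\begin{description}
\item[$\mathsf C_u(v)$:] For every $M$ and every slow $F$, all weak$^*$ limit points of the functions $x\mapsto E(F\mid u_{1:M}=x)$ belong to $\mathcal A_v$.
\item[$\mathsf L_u(v)$:] Every remote vector $\hat u$ satisfies $\|u^0-\hat u\|^2/N\ge v-o_P(1)$.
\end{description}
Each is asserted for all sequences $(n,p)$ satisfying \eqref{regime}, so each remains available after $M$ rows or columns are deleted. We prove a cycle of implications among these statements.

All states of the fixed-variance chain share the same $\hat\beta(X,W)$. For that chain, Lemma~\ref{lem:static} therefore gives
\begin{equation}\label{tight}
\limsup_{N\to\infty}\;\sup_kP(\|\theta^k-\theta^0\|^2>4LN)\le2\sB/L .
\end{equation}

\medskip
\emph{Step 1. Let $v>0$. Then $\mathsf C_\theta(v)$ implies (i) with $v$ in place of $\sd$, and it implies $\mathsf L_\theta(\alpha m(v))$. Also, $\mathsf C_\eps(v)$ implies $\mathsf L_\eps(v/(1+v))$.}

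Let $\Psi$ be remote with values in a compact metric space, and let $\chi$ be a continuous map from that space to $[0,1]$. Let $K$ be the Markov operator of the chain. By the Markov property and reversibility,
\[
F=E\{\chi(\Psi)\mid X,W^0,\theta^0\}=K^{k_N}F_0\qquad\text{for some }0\le F_0\le1 .
\]
Let $\tilde F$ be the conditional expectation of $F$ given $(X,U,\tau)$ or $(X,W,\tau)$, according to the chain. Then
\[
E(F-\tilde F)^2=\langle F_0,K^{2k_N}(I-K)F_0\rangle\le1/k_N ,
\]
so $F$ is slow.

Assume $\mathsf C_\theta(v)$. In any subsequential limit, $E\{\chi(\Psi_\infty)\mid B=\cdot\,\}=c_\chi*\phi_v$ with $0\le c_\chi\le1$. Gaussian convolution is injective on $L^\infty$. Hence $\chi\mapsto c_\chi$ extends to a positive linear map with $c_1=1$, and such a map is given by a Markov kernel. Applying this kernel to $R_v$ gives the realization in (i).

Next let $\hat u$ be a remote vector. After a uniformly random permutation of the columns, we may assume that the pairs $(\theta_j^0,\hat u_j)$ are exchangeable. Let $\ell(x)=\min(x^2,L)$. The average of $\ell(\theta_j^0-\hat u_j)$ over all $j$ is within $L/\sqrt M$, in $L^2$, of its average over $j\le M$.

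Apply the realization just obtained to $\Psi=\hat u_{1:M}\in[-\infty,\infty]^M$. Given $(R_v,\Psi_\infty)$, the $B_j$ are independent, and the law of $B_j$ depends only on $R_{v,j}$. So the limiting average over $j\le M$ is at least
\[
E\inf_xE\{\ell(B_1-x)\mid R_{v,1}\},
\]
up to an error of at most $2L/\sqrt M$ in $L^2$. Let $M\to\infty$ and then $L\to\infty$. The displayed quantity increases to $m(v)$, which proves $\mathsf L_\theta(\alpha m(v))$. For $u=\eps$, use the same argument with rows permuted and $B$ standard normal. The Bayes risk is then $v/(1+v)$.

\medskip
\emph{Step 2. Fresh Gaussian noise along the chain.}

Assume $\mathsf L_u(v)$. Fix an integer $r$, let $k_N\to\infty$, and put $u_{(i)}=u^{ik_N}$ for $0\le i\le r$ along the fixed-variance chain. For $i\ge1$, let $\bar u_{(i)}$ be the projection of $u_{(i)}$ on the span of $u_{(0)},\dots,u_{(i-1)}$. We claim that
\begin{equation}\label{innov}
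v_i:=\|u_{(i)}-\bar u_{(i)}\|^2/N\ge v-o_P(1).
\end{equation}
Let $e_1,\dots,e_i$ be the Gram--Schmidt basis of that span, padded with zeros if necessary. For each fixed $c\in\R^i$, the vector $u_{(i-1)}+\sqrt N\sum_lc_le_l$ is remote relative to time $ik_N$. Its distance from $u_{(i)}$, divided by $\sqrt N$, is $1$-Lipschitz in $c$. By a finite net, the bound in $\mathsf L_u(v)$ therefore holds uniformly over bounded sets of $c$. The projection $\bar u_{(i)}$ corresponds to some $c$ with $\|c\|\le\|u_{(i)}-u_{(i-1)}\|/\sqrt N$. This is $O_P(1)$, by \eqref{tight} for $u=\theta$ and trivially for $u=\eps$. Thus \eqref{innov} holds.

Let $G$ be a matrix with $M$ rows and independent $\mathrm N(0,1/N)$ entries, independent of the chain. Let $\mathcal H_i$ be generated by the whole chain and by $Gu_{(0)},\dots,Gu_{(i)}$. Then
\begin{equation}\label{fresh}
Gu_{(i)}\mid\mathcal H_{i-1}\sim\mathrm N_M(G\bar u_{(i)},\,v_iI).
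\end{equation}

\medskip
\emph{Step 3 (deleting rows). For $v>0$, $\mathsf L_\theta(v)$ implies $\mathsf C_\eps(v)$.}

Let $G$ consist of the first $M$ rows of $X$. Run the fixed-variance chain $\theta^0,\tau^1,\theta^1,\dots$ of the system with these rows deleted. This chain is independent of $G$. Let $F$ be slow. Write $F=f(w,\theta)$ and $\tilde F=\tilde f(w,\tau)$, where $w=W_{1:M}$ and the other arguments, which do not move, are suppressed. For $l\in\{k,k+1\}$,
\[
E\int|f(w,\theta^k)-\tilde f(w,\tau^l)|\,\phi_1(w-G\theta^k)\,dw=E|F-\tilde F|\to0 .
\]
The vectors $G(\theta^k-\theta^0)$ are tight by \eqref{tight}. So for fixed $k$, the integral of $|f(w,\theta^k)-f(w,\theta^0)|$ over any ball of fixed radius about $G\theta^k$ tends to zero in probability. Being bounded, it also tends to zero in mean.

Let $\psi$ be continuous with compact support, and put $I_N=\int\psi(x)E(F\mid\eps_{1:M}=x)\,dx$. By stationarity, for each fixed $k$,
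\[
I_N=E\int\psi(w-G\theta^k)f(w,\theta^k)\,dw=E\int\psi(w-G\theta^k)f(w,\theta^0)\,dw+o(1).
\]
Choose $k_N\to\infty$ so slowly that this holds uniformly for $k\le rk_N$. In the notation of Step~2, set
\[
D_i(w)=\psi(w-G\theta_{(i)})-(\psi*\phi_{v_i})(w-G\bar\theta_{(i)}).
\]
Averaging over $k=k_N,\dots,rk_N$ and using $0\le f\le1$, we obtain
\begin{equation}\label{rowbound}
I_N\le\frac1r\sum_{i=1}^rE\int(\psi*\phi_{v_i})_+\;+\;E\int\Big|\frac1r\sum_{i=1}^rD_i(G\theta^0+x)\Big|\,dx+o(1).
\end{equation}
The map $v'\mapsto\int(\psi*\phi_{v'})_+$ is bounded, continuous and nonincreasing. By \eqref{innov}, the first term is at most $\int(\psi*\phi_v)_++o(1)$.

By \eqref{fresh}, for each $x$ the variables $D_i(G\theta^0+x)$ are bounded martingale differences. The region $\|x\|\le L$ therefore contributes $O(L^Mr^{-1/2})$ to the second term. If $\psi$ vanishes outside the ball of radius $L_0$, the remaining region contributes at most
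\[
2\|\psi\|_1\sup_kP\{\|G(\theta^k-\theta^0)\|>L-L_0\}.
\]
Let $N\to\infty$, then $r\to\infty$, and then $L\to\infty$, using \eqref{tight}. From \eqref{rowbound}, every weak$^*$ limit point $a$ of $E(F\mid\eps_{1:M}=\cdot\,)$ satisfies
\[
\int\psi a\le\int(\psi*\phi_v)_+=\sup_{a'\in\mathcal A_v}\int\psi a' .
\]
This extends to all $\psi\in L^1$ by density. The separation theorem gives $a\in\mathcal A_v$.

\medskip
\emph{Step 4 (deleting columns). For $0\le v<1$, $\mathsf L_\eps(v)$ implies $\mathsf C_\theta(s)$ with $s=1/(1-v)$.}

Write $X=(G^\top,X')$, $\theta=(b,\theta')$ and $\tau=(t,\tau')$, where $b,t\in\R^M$. Put
\[
J=G(W-X'\theta')=GG^\top b+G\eps .
\]
Let $F$ be slow. Pass to a subsequence along which $(b,G\eps,F)$ converges in law to $(B,Z,F_\infty)$. Here $B$ and $Z$ are independent, and $GG^\top\to I$ in probability. We first show that
\begin{equation}\label{field}
E(F_\infty\mid B,Z)=a(B+Z)\qquad\text{for some }0\le a\le1 .
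\end{equation}

Let $\mathcal R$ be generated by $(X,W,\theta',\tau')$. Given $\mathcal R$ and $t$, the variable $\tilde F$ is fixed, and $b$ is normal with precision $\Lambda=GG^\top+D_t^{-1}$ and mean $\Lambda^{-1}J$. Since $J$, $\Lambda$ and $\Lambda^{-1}$ are tight, the infimum of this density over any fixed ball has a tight reciprocal. Slowness then gives, for every $L$,
\[
\int_{\|x\|\le L}|f_N(X,W,(x,\theta'))-\tilde F|\,dx\to0\quad\text{in probability}.
\]
So $F$ differs by $o(1)$ in $L^1$ from the $\mathcal R$-measurable variable $\int f_N(X,W,(x,\theta'))\phi_1(x)\,dx$.

Given $\mathcal R$, the law of $b$ is its prior reweighted by $\exp(x^\top J-x^\top GG^\top x/2)$. This law is continuous in $(J,GG^\top)$ over positive definite matrices. At $GG^\top=I$, it is the law of $B$ given $B+Z=J$. Passing to the limit gives $E\{F_\infty\psi(B,Z)\}=E[F_\infty E\{\psi(B,Z)\mid B+Z\}]$ for all bounded Lipschitz $\psi$. This proves \eqref{field}.

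Now run the fixed-variance chain of the system $(X',\,X'\theta'+\eps)$, which is independent of $(G,b,t)$. Adjoining the fixed $(G,b,t)$ to any adjacent pair $(\theta'^{\,k},\tau'^{\,l})$ gives the reference law of the full system, always with the same $W$. By slowness, $f_N(X,W,(b,\theta'^{\,k}))-F\to0$ in $L^1$ for each fixed $k$. Let $\psi$ and $\chi\ge0$ be bounded and continuous on $\R^M$. By stationarity,
\[
E\{F\chi(b)\psi(G\eps^0)\}=E\{F\chi(b)\psi(G\eps^k)\}+o(1).
\]
Choose $k_N\to\infty$ slowly and average as in Step~3. Using \eqref{fresh}, $0\le F\le1$ and the independence of $b$, we get
\[
E\{F\chi(b)\psi(G\eps^0)\}\le E\chi(b)\Big\{\frac1r\sum_{i=1}^rE(\psi*\phi_{v_i})_+(G\bar\eps_{(i)})+\frac{2\|\psi\|_\infty}{\sqrt r}\Big\}+o(1).
\]
Given the chain, $G\bar\eps_{(i)}\sim\mathrm N_M(0,(q_i-v_i)I)$, where $q_i=\|\eps_{(i)}\|^2/N\to1$ in probability. The function $(v',q)\mapsto E(\psi*\phi_{v'})_+(\sqrt{q-v'}\,Z)$ is bounded and continuous. By Jensen's inequality it is nonincreasing in $v'$.

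Apply \eqref{innov}, and let $N\to\infty$ and then $r\to\infty$. Since $\chi$ is arbitrary and $B$ has a positive density, for almost every $x$,
\[
E\{a(x+Z)\psi(Z)\}\le E(\psi*\phi_v)_+(\sqrt{1-v}\,Z).
\]
The left side is continuous in $x$, so the inequality holds at $x=0$.

Write $Z=Z_1+Z_2$, with independent normal summands of variances $1-v$ and $v$. Then $sZ_1\mid Z\sim\mathrm N_M(Z,(s-1)I)$, and the right side equals
\[
\sup_{0\le c\le1}E\{c(sZ_1)\psi(Z)\}=\sup_{a'\in\mathcal A_{s-1}}E\{a'(Z)\psi(Z)\}.
\]
The functions $\psi\phi_1$ are dense in $L^1$, so separation gives $a\in\mathcal A_{s-1}$. By \eqref{field}, $E(F_\infty\mid B=\cdot\,)=a*\phi_1\in\mathcal A_s$, as required.

\medskip
\emph{Step 5. Iteration.}

For $s\ge1$, Steps 4, 1, 3 and 1 give
\[
\mathsf L_\eps(1-1/s)\Rightarrow\mathsf C_\theta(s)\Rightarrow\mathsf L_\theta(T(s)-1)\Rightarrow\mathsf C_\eps(T(s)-1)\Rightarrow\mathsf L_\eps(1-1/T(s)).
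\]
The first statement is trivial at $s=1$. The iterates of $T$ from $1$ increase to $\sd$, so $\mathsf L_\eps(1-1/\sd)$ holds. Hence $\mathsf C_\theta(\sd)$ holds. Step~1 now gives (i), and it gives (ii) because $\alpha m(\sd)=\sd-1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
Write $s=\sd$ and $\eta=\eta_s$, and let $\bar\tau$ be the largest support point of $H$. For each $t>0$, the derivative $\eta_t'(r)$ is continuous and positive, and it tends to $\bar\tau/(\bar\tau+t)$ as $|r|\to\infty$. So it is bounded above and away from zero. Following \cite{Grib}, define a penalty $\rho$ by $\rho(0)=0$ and $\rho'(x)=\eta^{-1}(x)-x$. Then $\rho''$ is bounded and $\inf\rho''>-1$. Put
\[
\mathcal L_W(x)=\sqrt{s/N}\,\|W-Xx\|+\frac1N\sum_{j=1}^p\rho(x_j),\qquad \mathcal L_*=1+\alpha E\rho(\eta(R_s)).
\]
We show that $\mathcal L_W$ exceeds $\mathcal L_*$ on a sphere about $\theta$. We then attach to each state a center at which $\mathcal L_W$ is nearly $\mathcal L_*$, and show that the centers cannot cross the sphere.

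\medskip
\emph{Step 1: a barrier.} For all small $y>0$ there is $\gamma_0>0$ such that, with probability tending to one under the reference law,
\begin{equation}\label{barrier}
\mathcal L_W(x)\ge\mathcal L_*+2\gamma_0\qquad\text{whenever}\quad1+\|x-\theta\|^2/N=s(1+y).
\end{equation}
We use Gordon's inequality in the form of \cite[Theorem~3]{TOH}. For a matrix $G$ and vectors $g,g'$ with independent standard normal entries, and a continuous function $\psi$ on a compact set,
\[
P\big[\min_u\{\|Gu\|+\psi(u)\}<c\big]\le2P\big[\min_u\{\|u\|\,\|g\|+u^\top g'+\psi(u)\}\le c\big].
\]
Given $\theta$, apply this with $G=(\sqrt NX,\eps)$ and $u=((\theta-x)/\sqrt N,1)$. Then $Gu=W-Xx$ and $\|u\|^2=s(1+y)$. For $\lambda$ near $1$, add and subtract $\lambda\|x-\theta\|^2/(2N)$, and minimize over each coordinate separately. By the law of large numbers, the minimum of $\mathcal L_W$ on the sphere is at least
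\begin{equation}\label{gordon}
s\sqrt{1+y}-\tfrac\lambda2\{s(1+y)-1\}+\alpha V(\lambda)-o_P(1),
\end{equation}
where
\[
V(\lambda)=E\min_x\{\rho(x)+\tfrac\lambda2(x-B)^2-\sqrt sZ(x-B)\}.
\]
This scalar problem is uniformly strongly convex for $\lambda$ near $1$, and at $\lambda=1$ its solution is $\eta(R_s)$. Gaussian integration by parts, implicit differentiation and \eqref{scalar} give
\[
V(1)=E\rho(\eta(R_s))-\tfrac12m(s),\quad V'(1)=\tfrac12m(s),\quad V''(1)=-E\{(\eta(R_s)-B)^2\eta'(R_s)\}=-sm'(s).
\]
Take $\lambda=1-y/2$ and use $\alpha m(s)=s-1$. The deterministic part of \eqref{gordon} becomes
\[
\mathcal L_*+s\{1-T'(s)\}y^2/8+o(y^2),
\]
which proves \eqref{barrier}. Fix such a $y$ with $sy/\alpha<\gamma$.

\medskip
\emph{Step 2: centers.} Let $s_0=1$, $s_{l+1}=T(s_l)$ and $b_l=\alpha m(s_l)/s_l$. Run approximate message passing from $x^0=\theta$ and $z^0=\eps$:
\[
x^{l+1}=\eta_{s_l}(x^l+X^\top z^l),\qquad z^{l+1}=W-Xx^{l+1}+b_lz^l .
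\]
Define scalar variables $\mathsf x_0=B$ and $\mathsf x_{l+1}=\eta_{s_l}(B+Z_l)$, where $(Z_l)$ is centered Gaussian, independent of $B$, and
\[
EZ_lZ_{l'}=1+\alpha E(\mathsf x_l-B)(\mathsf x_{l'}-B).
\]
Then $EZ_l^2=s_l$ and $b_l=\alpha E\eta_{s_l}'(B+Z_l)$. The state evolution theorem \cite{BM,BMN} gives two limits in probability. First, $\langle z^l,z^{l'}\rangle/N\to EZ_lZ_{l'}$. Second, $p^{-1}\sum_j\psi(\theta_j,x_j^l)\to E\psi(B,\mathsf x_l)$ whenever the gradient of $\psi$ grows at most linearly. (The start $x^0=\theta$ is covered by taking $x^0=(1-\iota)\theta$ and letting $\iota\to0$, since the iterates are Lipschitz in $x^0$ and the $b_l$.)

We have $EZ_0Z_1=s_0$. Suppose that $EZ_lZ_{l+1}=s_l$. Then $Z_{l+1}-Z_l$ is independent of $(B,Z_l)$, so $E(\mathsf x_{l+1}-B)(\mathsf x_{l+2}-B)=m(s_l)$, and hence $EZ_{l+1}Z_{l+2}=s_{l+1}$. By induction,
\[
\|W-Xx^{l+1}\|^2/N\to s_{l+1}-2b_ls_l+b_l^2s_l .
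\]
As $l\to\infty$, we have $s_l\uparrow s$ and $b_l\to1-1/s$, so this limit tends to $1/s$. For a sufficiently large fixed $l$, the center $x_N(X,W,\theta)=x^l$ therefore satisfies
\begin{equation}\label{center}
1+\|x_N-\theta\|^2/N<s(1+y),\qquad \mathcal L_W(x_N)<\mathcal L_*+\gamma_0 ,
\end{equation}
where both left sides converge in probability to constants strictly below the right sides.

In fact \eqref{center} fails with exponentially small probability. The density of $B$ is within constant factors of the $\mathrm N(0,\bar\tau)$ density. So $(\sqrt NX,\theta,\eps)$ satisfies a dimension-free log-Sobolev inequality, and its Lipschitz functions have Gaussian concentration \cite[Chapter~5]{Led}. For large $C$, the set
\[
\|X\|_{\rm op}\le C,\qquad\|\theta\|+\|\eps\|\le C\sqrt N
\]
has a complement of exponentially small probability. On this set, both statistics in \eqref{center} are $O(N^{-1/2})$-Lipschitz. Concentration of their Lipschitz extensions proves the claim. Note also that $x_N$ is $O(1)$-Lipschitz in $(W,\theta)$ when $\|X\|_{\rm op}\le C$.

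\medskip
\emph{Step 3: interpolation.} One Gibbs iteration moves a distance of order $\sqrt N$, so we divide it into short moves. Let $\tau$ be the draw made between times $k$ and $k+1$, and write
\[
\theta^k=A_\tau^{-1}X^\top W^k+\omega,\qquad\theta^{k+1}=A_\tau^{-1}X^\top W^{k+1}+\omega' .
\]
Given $(X,U,\tau)$, the vectors $\omega$ and $\omega'$ are independent $\mathrm N_p(0,A_\tau^{-1})$, independent of $(W^k,W^{k+1})$. Fix a large integer $r$. Between the two states, insert the points
\[
W=W^k,\qquad\theta=A_\tau^{-1}X^\top W^k+\omega\cos\frac{i\pi}{2r}+\omega'\sin\frac{i\pi}{2r},\qquad i=1,\dots,r .
\]
Each of them has the reference law.

We have $A_\tau^{-1}\preceq\bar\tau I$ and $\|A_\tau^{-1}X^\top\|_{\rm op}\le\sqrt{\bar\tau}$. Every $W^k$ is a positive multiple of $U$, and $\|W^k\|^2/N$ concentrates exponentially by \eqref{norm}. By a union bound, there is $c>0$ such that the following hold up to time $e^{cN}$, with probability tending to one:
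\begin{itemize}
\item every original or inserted point satisfies \eqref{center};
\item $\|W^k-W^0\|\le\sqrt N/r$;
\item the centers of consecutive points differ by at most $C'\sqrt N/r$, with $C'$ independent of $r$.
\end{itemize}
We may also assume \eqref{barrier} for $(W^0,\theta^0)$.

The first center lies inside the sphere in \eqref{barrier}. If a later center did not, some point $x$ of the sphere would lie within $C'\sqrt N/r$ of a center. By \eqref{center}, we would then have $\mathcal L_{W^0}(x)\le\mathcal L_*+\gamma_0+O(1/r)$, which contradicts \eqref{barrier} for large $r$. So every center up to time $e^{cN}$ satisfies
\[
\|x_N-\theta^0\|^2/N<\alpha m(s)+sy .
\]
Since $sy/\alpha<\gamma$, the lemma follows.
\end{proof}

\end{document}
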